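# Learning-Rate Ripples Accelerate Normalized Gradient Descent at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Once normalized gradient descent oscillates across a sharp valley, its speed along the valley is the same for every constant learning rate. Momentum is known to lift this cap. We show that an arbitrarily small modulation of the learning rate also lifts it. We study quadratic valleys of any dimension and spectrum, with large normalized sharpness $\rho$. An explicit sinusoidal ripple of relative amplitude $\delta$ multiplies the speed by about $1/\delta$, because normalization turns it into Chebyshev-type step sizes without knowledge of the curvature. With random pauses, nearly the same gain holds from every initialization. Independent jitter of any fixed width also gives an unbounded gain, $\frac12\log\rho+O(1)$, and we identify the constant term. Finally, the best worst-case gain of any bounded schedule has order $\sqrt\rho$, and a tuned ripple of arbitrarily small fixed amplitude attains this order.

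## 1 Introduction

Normalized gradient descent (`NormGD`) takes steps of a prescribed length $\eta$. In a sharp valley it soon bounces between the walls, an instance of the Edge of Stability (Cohen et al., 2021; Arora et al., 2022). Anonymous (2027) analyzes this regime on *open quadratics*, which have a constant slope $\|b\|$ along the valley and top curvature $\lambda_1$ across it. If $\rho=\eta\lambda_1/\|b\|$ exceeds two, almost every run approaches a period-two orbit and advances by $2\|b\|/\lambda_1$ per update, whatever the value of $\eta$.

That work uses this cap to explain the benefit of momentum. Momentum $\beta$ creates a locally attracting orbit that is $K_\beta=(1+\beta)/(1-\beta)$ times faster, which no constant learning rate can match. From arbitrary initializations, its guaranteed factor for large $\rho$ is about $1.3$ at $\beta=0.9$.

However, the orbit behind the cap is barely stable. Its one-step multiplier along the sharpest direction has modulus $1-8/\rho^2$ for large $\rho$, so a weak forcing can displace it substantially. This suggests a question:

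*Does the learning-rate cap survive when the learning rate is only nearly constant?*

It does not. Call the speed divided by the cap the *gain*. We prove three results, with bounds that need no spectral gap and do not depend on the dimension.

- **A ripple gives any prescribed gain.** A problem-independent sinusoid of amplitude $\delta$ has a stable regime with gain about $1/\delta$ once $\rho$ is polynomially large in $1/\delta$. Random pauses extend the guarantee to every initialization (Section 3.1).
- **Jitter gives a logarithmic gain.** Multiplying $\eta$ by independent factors $\xi_k$ of mean one gives the gain $\frac12\mathbb E\log(2\rho\xi)+o(1)$. The leading term does not depend on the width of the jitter (Section 3.2).
- **Small ripples are optimal in order.** Schedules of fixed relative amplitude reach a gain of order $\sqrt\rho$. No schedule with the same peak has a better worst-case order (Section 3.3).

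Section A reviews earlier work, and Sections B to E contain the formal statements and proofs.

## 2 A reflection model of `NormGD`

### 2.1 Normalized descent with a modulated learning rate

An open quadratic is $L(x)=\frac12x^\top Hx+b^\top x$ with $0\ne H\succeq0$ and $0\ne b\in\operatorname{Ker}H$. Given a bounded *schedule* $\xi_k>0$, we run

$$x_{k+1}=x_k-\eta\,\xi_k\frac{\nabla L(x_k)}{\|\nabla L(x_k)\|}.$$

Let $\lambda_1>\dots>\lambda_n$ be the distinct positive eigenvalues of $H$, and put $r_j=\lambda_j/\lambda_1$ and $\varepsilon=1/\rho$. The component of $Hx_k/(\eta\lambda_1)$ in the $j$th eigenspace stays on a fixed line. Its coordinate $y_{j,k}$, which we call mode $j$, obeys

$$y_{j,k+1}=(1-r_jh_k)\,y_{j,k},\qquad h_k=\frac{\xi_k}{F(y_k)},\qquad F(y)=\sqrt{\varepsilon^2+\|y\|^2}.\tag{1}$$

We call $h_k$ the *step*. It is the effective learning rate in units of $1/\lambda_1$. Update $k$ advances by $h_k\|b\|/\lambda_1$ along the valley, so the gain over $T$ updates is

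$$G_T=\frac1{2T}\sum_{k<T}h_k.$$

The states $y_k$ are bounded (Section B), so $L(x_0)-L(x_T)=(2\|b\|^2/\lambda_1)\,TG_T+O(1)$.

### 2.2 The mechanism in a two-dimensional valley

A state is *$i$-pure* if all modes other than $i$ vanish. On $1$-pure states, the amplitude $X_k=|y_{1,k}|$ satisfies

$$X_{k+1}=|\xi_k\phi(X_k)-X_k|,\qquad \phi(X)=\frac{X}{\sqrt{X^2+\varepsilon^2}},\qquad 0\le1-\phi(X)\le\frac{\varepsilon^2}{2X^2}.\tag{2}$$

For intuition, set $\varepsilon=0$. Then (2) becomes the reflection $X_{k+1}=|\xi_k-X_k|$. If $\xi_k\equiv1$, every pair $(X,1-X)$ is a cycle, with gain $1/[4X(1-X)]$. The symmetric cycle is the slowest of them, and only a drift of order $\varepsilon^2$ selects it. There are two simple ways to overcome this drift.

**Resonance.** Fix an odd integer $N\ge3$ and set

$$\omega=\pi-\frac\pi N,\qquad \sigma=\frac4{3N},\qquad A=\frac1{\cosh\sigma},\qquad \bar X_k=\frac{1+A\sin k\omega}2.$$

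The sequence $\bar X_k$ has period $N$ and sweeps almost all of $(0,1)$ when $N$ is large. It solves the reflection recursion for the *ripple*

$$\bar\xi_k=\bar X_k+\bar X_{k+1}=1+\delta_N\sin\big((k+\tfrac12)\omega\big),\qquad \delta_N=A\sin\frac\pi{2N}<\frac12.\tag{3}$$

Its steps are $\bar h_k=\bar\xi_k/\bar X_k$. Lemma C.1 evaluates their gain as

$$\Gamma_N=\sin^2\frac\pi{2N}+\cos^2\frac\pi{2N}\,\frac{\tanh(4/3)}{\tanh\sigma}+(-1)^{(N-1)/2}\frac{\sin(\pi/N)}{2\cosh(4/3)}.\tag{4}$$

Thus $\Gamma_N\sim\frac34\tanh(\frac43)N\approx1.025/\delta_N$. For $N=31$, a ripple of $5.1\%$ has $\Gamma_N\approx20.2$, while $K_{0.9}=19$.

**Diffusion.** If the $\xi_k$ are independent with mean one, the reflection has stationary density $\mathbb P(\xi>X)$. This density equals one near the floor $X=0$, so the mean of $1/X$ diverges logarithmically. Restoring $\varepsilon$ should cut the divergence off at $\log\rho$.

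### 2.3 From one sharp direction to a full spectrum

The other modes are the main obstacle. A fixed asymmetric cycle with gain $G$ multiplies the mode $r=1/2$ by $1-G$ every two updates, so it is unstable when $G>2$. Both schedules above avoid this problem by keeping the amplitude in motion. For the ripple, the product of the multipliers over a period has a closed form in Chebyshev polynomials. For narrow jitter, $X$ is nearly uniform, and mode $r\in(0,1)$ has growth rate close to

$$\int_0^1\log|1-r/X|\,dX=r\log r+(1-r)\log(1-r)<0.$$

## 3 Provable acceleration without momentum

### 3.1 Ripples

**Theorem 3.1** (Informal version of Theorem C.3)**.** *If $\rho\gtrsim N^{7/2}$, the ripple (3), started near the constant-rate period-two orbit, has asymptotic gain $\Gamma_N(1+O(N^6/\rho^2))$.*

*Suppose instead that $\rho\gtrsim N^{9/2}$ and that each block of $2N$ updates is independently replaced by the constant rate with probability $p\in(0,1)$. Then, from every initialization, almost surely*

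$$\liminf_{T\to\infty}G_T\ge(1-p)\,\Gamma_N\,\big(1-O(N^8/\rho^2)\big).$$

Hence, for any target gain $K$ and tolerance $\delta$, one random schedule in $[1-\delta,1+\delta]$ achieves gain $K$ on all open quadratics with $\rho\gtrsim\max\{K,1/\delta\}^{9/2}$.

### 3.2 Jitter

**Theorem 3.2** (Informal version of Theorem D.4)**.** *Let the $\xi_k$ be independent and uniform on $[1-\delta,1+\delta]$, for any fixed $\delta\in(0,1)$. For large $\rho$ and every initialization with a nonzero top mode, the asymptotic gain is almost surely*

$$\tfrac12\,\mathbb E\log(2\rho\xi)+O(\rho^{-1/2}\log\rho),$$

*and all other sharp modes decay exponentially.*

The limits $\delta\to0$ and $\rho\to\infty$ therefore do not commute with passing to a constant learning rate: every positive width gives an unbounded gain, while width zero gives gain one.

### 3.3 The best possible gain

**Theorem 3.3** (Informal version of Theorems E.1 and E.2)**.** *Fix $\delta\in(0,\frac12]$ and let $\rho$ be large. A periodic schedule in $[1-\delta,1+\delta]$, tuned to $\rho$, has gain at least $0.4\,\delta^{1/4}\sqrt\rho$ for every spectrum and every start near a prepared oscillation. Over the same problems and starts, no schedule in $(0,1+\delta]$ guarantees more than $1.25\sqrt{(1+\delta)\rho}$ at long horizons.*

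Thus a schedule needs a peak learning rate of order $K^2\|b\|/\lambda_1$ to guarantee gain $K$. The momentum orbit of Anonymous (2027) needs only order $K\|b\|/\lambda_1$.

## 4 Conclusion

The speed cap of `NormGD` depends on the learning rate being constant. Small ripples and small jitter both produce unbounded gains. The advantage that momentum retains is quantitative: it reaches a given gain at a quadratically smaller normalized sharpness.

Our results concern long runs on quadratics in exact arithmetic, and we report no experiments. We do not bound the time needed to enter the fast regime. Lower modes can also grow substantially within one period of the ripple, so its basin may be small. The exponents $7/2$ and $9/2$ are not optimized, and it remains open whether a small problem-independent modulation can reach the optimal exponent $2$.

## References

N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. arXiv:2103.01338, 2021.

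H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 1959.

J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.

Anonymous. Momentum acceleration of normalized steepest descent at the edge of stability. Submitted to ICLR, 2027.

S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on edge of stability in deep learning. arXiv:2205.09745, 2022.

M. Benaïm and T. Hurth. *Markov Chains on Metric Spaces*. Springer, 2022.

M. Benaïm and S. J. Schreiber. Persistence and extinction for stochastic ecological models with internal and external variables. *J. Math. Biol.*, 2019.

J. M. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.

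W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 1971.

A. Itin. Physics-inspired optimizers beyond the edge of stability: Period-two orbits and delayed instability. arXiv:2610.27321, 2026.

Z. Kalousek. Steepest descent method with random step lengths. *Found. Comput. Math.*, 2017.

F. B. Knight. On the absolute difference chains. *Z. Wahrsch. Verw. Gebiete*, 1978.

D. Musso. Stochastic gradient descent with random learning rate. arXiv:2003.06926, 2020.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

L. Pronzato and A. Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. *Comput. Optim. Appl.*, 2011.

M. Raydan and B. F. Svaiter. Relaxed steepest descent and Cauchy–Barzilai–Borwein method. *Comput. Optim. Appl.*, 2002.

D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. Phys.*, 1953.

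Y. Zhang, K. Zhao, Y. Wang, and L. H. U. The nature of optimization in deep learning. arXiv:2612.12284, 2026.

## A Related work

**Normalized descent at the Edge of Stability.** Arora et al. (2022) prove that constant-rate `NormGD` aligns with the top eigenvector of a positive definite quadratic. Our model, the cap, and Lemma B.1 come from Anonymous (2027). Zhang et al. (2026) obtain the same cap in two dimensions. These results assume a constant rate, and ours do not contradict them. Itin (2026) finds numerically that the scalar momentum recursion with nonlinearity $z/\sqrt{1+z^2}$ often misses its period-two orbit, which motivates guarantees from every initialization.

**Acceleration by step sizes.** Chebyshev steps go back to Young (1953), and Agarwal et al. (2021) study their ordering. Pronzato & Zhigljavsky (2011), Kalousek (2017), and Altschuler & Parrilo (2024) use inverse steps with the arcsine distribution. Those methods set widely varying steps from bounds or estimates of the spectrum. Here the prescribed rate is almost constant, and normalization supplies both the spread and the scale. Raydan & Svaiter (2002) use random relaxation to disrupt the two-cycle of exact line search (Akaike, 1959), an idea close to our jitter. Musso (2020) studies uniform jitter for stochastic gradient descent. Our upper bound adapts the classical polynomial method (Nemirovski & Yudin, 1983) to bounded steps.

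**Reflected walks and persistence.** The chain $X\mapsto|\xi-X|$ and its stationary density are classical (Feller, 1971; Knight, 1978). Deciding which modes survive from their growth rates under ergodic laws is the method of stochastic persistence (Benaïm & Schreiber, 2019).

## B Key lemmas on the reduced dynamics

If modes $1,\dots,i-1$ vanish, dividing $y$, $\varepsilon$, and all $r_j$ by $r_i$ gives another instance of (1). Its top mode is $i$ and its steps are $r_ih_k$. We call this *rescaling to mode $i$*.

For a nonzero such state and $\xi\le\xi_+$, the next state $y^+$ satisfies

$$F(y^+)^2=\frac{\varepsilon^2}{F^2}F^2+\sum_{j\ge i}\frac{y_j^2}{F^2}(F-\xi r_j)^2<\max\{F,\xi_+r_i\}^2,\qquad F=F(y).\tag{5}$$

In particular, every trajectory is bounded.

**Lemma B.1** (Constant rate; Anonymous, 2027, Theorem E.1)**.** *Let $\xi_k\equiv c$ with $cr_i>2\varepsilon$. Suppose that the modes before $i$ vanish and mode $i$ never vanishes. Then the state approaches the two $i$-pure points with $F=cr_i/2$.*

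*Proof.* Let $J(y)=\sum_jy_j^2/(cr_j)-F(y)$. By (1) and Cauchy–Schwarz,

$$J(y^+)-J(y)=\frac{\varepsilon^2-\langle y,y^+\rangle-F(y)F(y^+)}{F(y)}\le0,$$

with equality only if $y^+=-y$. Every limit point is therefore zero, or $j$-pure with $F=cr_j/2$ for some $j\ge i$. At these points $J=-\frac12(F+\varepsilon^2/F)$, which determines $F\ge\varepsilon$. Hence $F(y_k)$ converges. A limit below $cr_i/2$ would make mode $i$ grow geometrically, contradicting boundedness. □

**Stationary laws.** Suppose the schedule consists of independent, identically distributed blocks. The state at the ends of blocks is then a Feller chain on a compact set. We use the following standard facts (Benaïm & Hurth, 2022).

- Almost surely, every weak limit of the empirical measures is stationary. So is every limit of Cesàro averages of the laws, with arbitrary starting points.
- Every stationary law is a mixture of ergodic ones.
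- An ergodic law gives each absorbing set mass zero or one.

The sets $\{y_j=0\}$ are absorbing. Thus an ergodic law other than the point mass at zero has a *leading mode* $i$: almost surely $y_i\ne0$ and the earlier modes vanish. By (5), $\max\{F,\xi_+r_i\}$ is nonincreasing, and it decreases strictly when $F>\xi_+r_i$. Stationarity excludes a strict decrease. Applying (5) once more gives

$$F<\xi_+r_i\quad\text{almost surely}.\tag{6}$$

This argument applies to any stationary law that has a leading mode, ergodic or not.

**Damping steps.** For $h\in(1,\infty)^M$, put $P_h(r)=\prod_k(1-rh_k)$. We call $h$ *damping* if

$$|P_h(r)|<1\ \text{ on }(0,\tfrac12],\qquad |P_h(r)|<|P_h(1)|\ \text{ on }[\tfrac12,1).$$

The first inequality is automatic below the smallest root, and the second is automatic above the largest root. By compactness of the remaining range, damping is an open condition. It is preserved by concatenation, and every single step in $(\frac43,4)$ is damping.

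Let $y_{\rm lo}$ collect the modes with $r_j\le\frac12$, and let $y_{\rm hi}$ collect those with $\frac12<r_j<1$.

**Lemma B.2** (A trap for every spectrum)**.** *Fix $\varepsilon,\gamma>0$, a compact interval $I\subset(0,\infty)$, and finitely many schedule blocks. Suppose that, from every $1$-pure state with amplitude in $I$, each block has damping steps and ends with amplitude in $\operatorname{int}I$. Then there is $\tau>0$, independent of $n$ and the $r_j$, such that each block maps*

$$\mathcal R=\big\{y:\ |y_1|\in I,\ \ \|y_{\rm lo}\|+\|y_{\rm hi}\|/|y_1|\le\tau\big\}$$

*into itself. From $\mathcal R$, the steps in a block are within $\gamma$ of those from the pure state with the same $y_1$. Along any sequence of blocks, every mode $j\ge2$ decays geometrically.*

*Proof.* Each multiplier in (1) has modulus at most $\max\{1,\xi_+/\varepsilon\}$. Hence $\sum_{j\ge2}y_{j,k}^2\le C\tau^2$ throughout a block, with $C$ independent of the spectrum. The lower modes affect $y_{1,k}$ and $h_k$ only by adding this sum to $\varepsilon^2$.

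By uniform continuity, for small $\tau$ the block ends with $|y_1|\in I$. Its steps also lie within $\gamma$ of the pure steps and in a fixed compact set of damping vectors. Over the block, a low mode is multiplied by $P_h(r_j)$, and the ratio of a high mode to $y_1$ is multiplied by $P_h(r_j)/P_h(1)$. For each $j$, the relevant modulus is bounded away from one, from below, on that compact set. □

## C Proof for the ripple

Write $\mathcal T_N$ for the Chebyshev polynomial of degree $N$, and put $\bar t_k=1/\bar h_k\in(0,1)$. We use Markov's inequality: $\|q'\|_\infty\le2N^2\|q\|_\infty$ on $[0,1]$ for polynomials of degree at most $N$. Since $\sigma\le4/9$,

$$\bar X_k\ge\frac{1-A}2\ge\frac{\sigma^2}{4\cosh\sigma}\ge\frac{0.4}{N^2}.\tag{7}$$

**Lemma C.1** (The ripple polynomial)**.** *The polynomial $\bar P(r)=\prod_{k<N}(1-r\bar h_k)$ satisfies $\bar P(0)=|\bar P(1)|=\max_{[0,1]}|\bar P|=1$. On $[\min\bar t_k,\max\bar t_k]$, it satisfies $|\bar P|<0.99$. Moreover, $\frac1{2N}\sum_{k<N}\bar h_k=\Gamma_N\le N$.*

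*Proof.* Since $(N-1)/2$ and $N$ are coprime, $k\omega$ runs through all multiples of $2\pi/N$ modulo $2\pi$. Put $\chi=(-1)^{(N-1)/2}$. The factorization $\mathcal T_N(u)-\cos N\theta=2^{N-1}\prod_k(u-\cos(\theta+2\pi k/N))$ gives

$$\prod_{k<N}\big(a+B\sin(k\omega+\varphi)\big)=2(B/2)^N\big[\mathcal T_N(a/B)+\chi\sin N\varphi\big].\tag{8}$$

For $r\in[0,1]$, define $Be^{\mathrm i\varphi}=A(1-r-re^{\mathrm i\omega})$, so that $0<B\le A$. Then

$$1-r\bar h_k=\frac{1-2r+B\sin(k\omega+\varphi)}{1+A\sin k\omega}.$$

If $r$ lies between the extreme roots, the numerator is nonnegative for some $k$ and nonpositive for some $k$. Thus $|1-2r|\le B$, and (8) yields

$$|\bar P(r)|\le\frac{2(B/A)^N}{\mathcal T_N(1/A)}\le\frac2{\cosh(4/3)}<0.99.$$

Outside this interval $|\bar P|$ is monotone on each side, and $|\bar P(1)|=\prod_k\bar X_{k+1}/\bar X_k=1$. This proves the bounds on $\bar P$. Markov's inequality then gives $\sum_k\bar h_k=|\bar P'(0)|\le2N^2$.

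Differentiate the logarithm of (8) in $a$ and in $\varphi$ at $(a,B,\varphi)=(1,A,0)$:

$$S_1:=\frac1N\sum_k\frac1{1+A\sin k\omega}=\frac{\tanh N\sigma}{\tanh\sigma},\qquad S_2:=\frac1N\sum_k\frac{A\cos k\omega}{1+A\sin k\omega}=\frac\chi{\cosh N\sigma}.$$

Expanding $\sin(k+1)\omega$ in $\bar h_k=1+\bar X_{k+1}/\bar X_k$ shows that the gain is $\frac12[1+\cos\omega+(1-\cos\omega)S_1+S_2\sin\omega]$. This is (4). □

**Lemma C.2** (Perturbed steps)**.** *If $|1/h_k-\bar t_k|\le\Delta:=10^{-3}N^{-3}$ for all $k<N$, then $h$ is damping.*

*Proof.* By (7), the interval $Z=[\min\bar t_k-\Delta,\max\bar t_k+\Delta]$ lies in $(0,1)$. It contains all perturbed roots. It also contains $\frac12$, because $\prod_k(\bar h_k-1)=1$.

Let $Q(r)=\prod_k(1/h_k-r)$ and $\bar Q(r)=\prod_k(\bar t_k-r)$. Moving one root $t\in[0,1]$ of a polynomial $q$ by at most $\Delta$ changes it by at most $\Delta\|q/(t-r)\|_\infty\le\Delta\|q'\|_\infty$. Moving the roots one at a time therefore gives

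$$\|Q-\bar Q\|_\infty\le\big[(1+2N^2\Delta)^N-1\big]\|\bar Q\|_\infty\le0.003\|\bar Q\|_\infty.$$

Lemma C.1 and Markov's inequality give $|\bar Q|\le0.992\|\bar Q\|_\infty$ on $Z$. Hence $|Q|\le0.995\|\bar Q\|_\infty$ on $Z$, whereas $|Q(0)|$ and $|Q(1)|$ are at least $0.997\|\bar Q\|_\infty$. Monotonicity of $|Q|$ on each side of $Z$ finishes the proof. □

A *ripple block* is $(\bar\xi_0,\dots,\bar\xi_{2N-1})$. A *pause* is a block of $2N$ ones.

**Theorem C.3** (Gain of the ripple)**.** *There are absolute constants $C_0,C$ such that the following hold for every odd $N\ge3$ and every open quadratic.*

*(a) If $\rho\ge C_0N^{7/2}$, there is $\tau>0$, depending only on $N$ and $\rho$, with the following property. From every state within $\tau$ of $\pm(\frac14-\varepsilon^2)^{1/2}e_1$, the schedule (3) gives*

$$\limsup_{T\to\infty}|G_T/\Gamma_N-1|\le CN^6/\rho^2,$$

*and all modes $j\ge2$ decay geometrically.*

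*(b) Let $\rho\ge6C_0N^{9/2}$. Let each block independently be a pause with probability $p\in(0,1)$ and a ripple block otherwise. From every initialization, almost surely*

$$\liminf_{T\to\infty}G_T\ge(1-p)(1-CN^8/\rho^2)\,\Gamma_N.$$

*Proof.* **Step 1: Pure states.** Set

$$D=3\varepsilon^2\sum_{k<N}\bar X_k^{-2},\qquad I=[\tfrac12-D,\tfrac12+D].$$

We have $\sum_k\bar X_k^{-1}\le2\sum_k\bar h_k\le4N^2$. With (7), this gives

$$9\varepsilon^2\le D\le30\varepsilon^2N^4\le30C_0^{-2}N^{-3}.$$

Take $C_0$ large enough for the estimates below. In a ripple block, write $X_k=\bar X_k+d_k$ with $|d_0|\le D$. Induction in (2) shows that, throughout the block,

$$|d_{k+1}+d_k|\le3\varepsilon^2/\bar X_k^2,\qquad |d_k|\le3D\le\bar X_k/2,$$

and that the expression inside the absolute value in (2) is positive. Each one-step derivative is $-1+\bar\xi_k\varepsilon^2/F_k^3$, where $F_k=F(y_k)$. It lies in $(-1,0)$ because $F_k\ge0.2N^{-2}$.

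Since $N$ is odd, $|d_N+d_0|\le D$. By the intermediate value theorem, the $N$-step map has a fixed point with $|d_0|\le D/2$. The $2N$-step map fixes this point and has derivative in $(0,1)$ on $I$. It therefore maps $I$ into its interior.

Also $|F_k-\bar X_k|\le|d_k|+\varepsilon^2/(2X_k)\le4D$. Hence

$$|1/h_k-\bar t_k|\le8D,\qquad |h_k/\bar h_k-1|\le20N^2D\le600\varepsilon^2N^6.$$

Lemma C.2 shows that the steps are damping.

During a pause, the one-step map fixes $(\frac14-\varepsilon^2)^{1/2}\in\operatorname{int}I$ and has derivative in $(-1,0)$ on $[0.4,0.6]$. A pause thus also maps $I$ into its interior. Its steps lie in $(\frac43,4)$, so they are damping.

**Step 2: The trap.** Lemma B.2 with $\gamma=\varepsilon^2$ gives a set $\mathcal R$ that is invariant under both blocks. It contains a neighborhood of the constant-rate period-two orbit whose radius is independent of the spectrum. Every ripple block started in $\mathcal R$ has $|h_k/\bar h_k-1|\le601\varepsilon^2N^6$. This proves (a).

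**Step 3: Every initialization.** Let $g(y)$ be the expected gain of one random block started at $y$. It is continuous. By the martingale strong law and the facts in Section B, it suffices to bound $\int g\,d\pi$ from below for every ergodic law $\pi$.

At $y=0$, every step is at least $\rho/2\ge2N$. If $\pi$ has leading mode $i$ with $r_i\le1/(6N)$, then (5) and (6) give $h_k\ge1/(3r_i)\ge2N$. In both cases $g\ge N\ge\Gamma_N$.

Otherwise $r_i\rho\ge C_0N^{7/2}$. Rescale to mode $i$, and let $\mathcal R$ be the trap from Step 2. Any finite run of pauses has positive probability, and $y_i\ne0$ almost surely. Hence, from $\pi$-almost every state, pauses never make mode $i$ vanish. By Lemma B.1, finitely many pauses take such a state into $\mathcal R$.

Stationarity now gives $\pi(\mathcal R)>0$, and ergodicity gives $\pi(\mathcal R)=1$. On this set,

$$g\ge\frac{1-p}{r_i}\Big(1-\frac{601N^6}{r_i^2\rho^2}\Big)\Gamma_N.$$

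Since $1/(6N)<r_i\le1$, this proves (b). □

## D Proof for independent jitter

Throughout this section, the $\xi_k$ are independent copies of a variable $\xi$ of mean one. We assume that $\log\xi$ has a log-concave density with compact support $[\log\xi_-,\log\xi_+]$. This includes the uniform laws of Theorem 3.2. The density $f$ of $\xi$ is then bounded, has bounded variation, and is bounded below on compact subsets of $(\xi_-,\xi_+)$.

Constants $C$ and thresholds on $\varepsilon$ depend only on this law. Let $\mathsf P_\varepsilon$ be the transition kernel of (2), and let $\mathsf P_0$ be that of $X\mapsto|\xi-X|$. Let $\pi_0$ have density $S(X)=\mathbb P(\xi>X)$ on $(0,\infty)$.

**Lemma D.1** (Stationary amplitudes)**.** *For small $\varepsilon$, every stationary law $\pi$ of (2) on $(0,\infty)$ has density at most $C$ and satisfies $\|\pi-\pi_0\|_{\rm TV}\le C\varepsilon$. Moreover,*

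$$\int\frac{d\pi}{F}=\mathbb E\log\frac{2\xi}\varepsilon+O\Big(\sqrt\varepsilon\log\frac1\varepsilon\Big),\qquad F=\sqrt{X^2+\varepsilon^2}.$$

*Proof.* By (6), $F<\xi_+$ almost surely.

**Density.** From $X\ge\varepsilon$, the transition density is at most $C$, because $\phi(X)\ge1/\sqrt2$. From $X<\varepsilon$, the next state is $X(\xi/F-1)$. It lies between $\xi_-X/(2\varepsilon)$ and $\xi_+X/\varepsilon$ and has density at most $C\varepsilon/X$.

Thus $m(z)=\pi((0,z])$ satisfies $m(z)\le Cz+m(2\varepsilon z/\xi_-)$. Iterating and using $m(0+)=0$ gives $m(z)\le2Cz$. A state $X<\varepsilon$ can lead to $z$ only if $\varepsilon z/\xi_+\le X\le2\varepsilon z/\xi_-$. Such states have mass $O(\varepsilon z)$ and transition density $O(1/z)$. So the states below $\varepsilon$ contribute only $O(\varepsilon)$ to the density of $\pi\mathsf P_\varepsilon=\pi$.

**Comparison.** The law $\pi_0$ is stationary for $\mathsf P_0$, since the density of $\pi_0\mathsf P_0$ at $z$ is

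$$\int_0^\infty\big[f(X+z)S(X)+f(X)S(X+z)\big]\,dX=S(z).$$

We next verify a Doeblin condition on $[0,\xi_+]$. Put $c=(\xi_-+\xi_+)/2$ and $\gamma=(\xi_+-\xi_-)/4$. Choosing $\xi=c$ brings $X$ into $[0,c]$. There, a suitable $\xi$ within $\gamma/2$ of $c$ reduces $|X-c/2|$ by $\min\{\gamma/2,|X-c/2|\}$. Hence a fixed number $M$ of such choices steers any state to $c/2$.

The update is $1$-Lipschitz in both arguments. With probability bounded below, the random values are all within $\gamma/(2M)$ of these choices, and the state ends within $\gamma/2$ of $c/2$. One more update then has density bounded below on $[c/2-\gamma/2,c/2+\gamma/2]$. So $\mathsf P_0^{M+1}$ is a strict contraction in total variation.

The bounded variation of $f$ gives $\|\mathsf P_\varepsilon(X,\cdot)-\mathsf P_0(X,\cdot)\|_{\rm TV}\le C\min\{1,\varepsilon^2/X^2\}$. Together with the density bound, this yields

$$\|\pi-\pi_0\|_{\rm TV}\le C\|\pi\mathsf P_\varepsilon-\pi\mathsf P_0\|_{\rm TV}\le C\varepsilon.$$

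**Mean step.** Put $w=1/F$ and $\ell=\log(1/\varepsilon)$. We have $\mathsf P_0w\le C\ell$ everywhere. For $X\ge\varepsilon$, the density and total variation bounds give

$$|\mathsf P_\varepsilon w-\mathsf P_0w|(X)\le C\min\{\ell,\varepsilon/X^2\}.$$

States below $\varepsilon$ contribute $O(\varepsilon\ell)$ to the $\pi$-integrals of both $\mathsf P_\varepsilon w$ and $\mathsf P_0w$. Splitting the remaining range at $\sqrt\varepsilon$, we obtain

$$\int w\,d\pi=\int\mathsf P_0w\,d\pi+O(\sqrt\varepsilon\,\ell)=\int w\,d\pi_0+O(\sqrt\varepsilon\,\ell).$$

Finally, $\int w\,d\pi_0=\mathbb E\operatorname{arsinh}(\xi/\varepsilon)=\mathbb E\log(2\xi/\varepsilon)+O(\varepsilon^2)$. □

Define $\psi(a)=\mathbb E\log|1-a\xi|$, a continuous function of $a>0$. The conditional mean growth of $\log|y_j|$ in one update is $\psi(r_j/F)$.

**Lemma D.2** (Growth rates)**.** *For small $\varepsilon$ and every $\pi$ as in Lemma D.1, the function $U(r)=\int\psi(r/F)\,d\pi$ has the sign of $r-1$ for all $r>0$.*

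*Proof.* The function $\log X$ is $\pi$-integrable, so stationarity gives $U(1)=0$.

**Step 1: The limit $\varepsilon=0$.** Let $U_0(r)=\int\psi(r/X)\,d\pi_0$, and let $\xi'$ be an independent copy of $\xi$. Then $U_0(r)=\mathbb E\,\Psi(\xi',r\xi)$, where

$$\Psi(a,c)=\int_0^a\log|1-c/X|\,dX=(a-c)\log|a-c|+c\log c-a\log a.$$

This function is antisymmetric, homogeneous of degree one, and negative for $c<a$. Hence $\Psi(a,c)=\sqrt{ac}\,q(\log(c/a))$ for a continuous odd function $q$ that is positive on $(0,\infty)$.

Multiply the density of $\log\xi$ by $e^{v/2}$, and let $\mathcal A$ be the autocorrelation of the product. Then $\mathcal A$ is even, compactly supported, and Lipschitz. It is log-concave, as a convolution of log-concave functions, and therefore nonincreasing on $[0,\infty)$. In these terms,

$$U_0(e^u)=e^{u/2}\int_0^\infty q(v)\big[\mathcal A(v-u)-\mathcal A(v+u)\big]\,dv.$$

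For $u>0$, the bracket is nonnegative and has integral $\int_{-u}^u\mathcal A>0$. The bracket is odd in $u$. Also $U_0'(1)=-2\int_0^\infty q\mathcal A'>0$. Thus $U_0(r)/(r-1)$ has a positive lower bound on every compact subset of $(0,\infty)$.

**Step 2: Compact ranges of $r$.** Fix $0<r_-<1<r_+$. Let $\nu$ be the law of $F$ under $\pi$. Lemma D.1 and a change of variables show that $\nu\to\pi_0$ in total variation as $\varepsilon\to0$. On $[r_-\xi_-/2,\xi_+]$ the densities are uniformly bounded, so they also converge in $L^2$. Both limits are uniform in the choice of $\pi$.

Write $\psi(a)=\log a+V(1/a)$ with $V(s)=\mathbb E\log|s-\xi|$. The weak derivative $V'$ is a constant multiple of the Hilbert transform of $f$. It belongs to $L^2(\mathbb R)$ and is bounded on $[0,\xi_-/2]$. Since $U(1)=U_0(1)=0$,

$$U(r)-U_0(r)=-\int_1^ru^{-2}\int sV'(s/u)\,d(\nu-\pi_0)(s)\,du.$$

Split the inner integral at $r_-\xi_-/2$. Total variation controls the lower part, and Cauchy–Schwarz controls the upper part. Hence $|U(r)-U_0(r)|\le o(1)|r-1|$ uniformly on $[r_-,r_+]$. Step 1 now gives the claimed sign on this interval.

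**Step 3: Extreme values of $r$.** For $r\ge r_+:=3\xi_+/\xi_-$, we have $r\xi/F\ge3$, so $U(r)>0$.

For small $r$, use $\psi(r/F)\le-r/F$ when $F\ge r\xi_+$, and $\psi(r/F)\le\log(r\xi_+/X)$ otherwise. The density bound gives, for $r\le r_-$,

$$\frac{U(r)}r\le C-\int_{F\ge r_-\xi_+}\frac{d\pi}F,$$

with $C$ independent of $r_-$. As $\varepsilon\to0$, the integral tends to $\int_{r_-\xi_+}^\infty S(X)\,dX/X$. Fix $r_-$ so small that this limit exceeds $C+1$, and then take $\varepsilon$ small. □

Put $r_*=\xi_-/(3\xi_+)$. From now on, $\varepsilon$ is so small that Lemmas D.1 and D.2 apply after rescaling to any mode with $r_i\ge r_*$, and that $\xi_-r_*>2\varepsilon$.

**Lemma D.3** (Only one mode survives)**.** *Every ergodic law $\pi$ of (1) with leading mode $i$ and $r_i\ge r_*$ is carried by $i$-pure states.*

*Proof.* Work on the compact invariant set where the modes before $i$ vanish and $F\le\xi_+r_i$. Let $\mathcal P$ be its subset of $i$-pure states, including zero.

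For $j>i$, the continuous function $\psi(r_j/F)-\psi(r_i/F)$ has negative mean under every stationary law on $\mathcal P$. For laws with no atom at zero, this is Lemma D.2. At zero, it follows from $r_ih>2$, which implies $|1-r_jh|<|1-r_ih|$. Every stationary law on $\mathcal P$ is a mixture of these two cases.

Define

$$Z_j=\sum_{k<M}\log\frac{|1-r_jh_k|}{|1-r_ih_k|}.$$

For all large $M$, we have $\mathbb E_yZ_j<0$ for every $y\in\mathcal P$ and $j>i$. Otherwise a limit of Cesàro averages would be a stationary law contradicting the previous paragraph. Fix such an $M$. By continuity, these expectations are uniformly negative on a neighborhood of $\mathcal P$.

Since $f$ is bounded, $\sup_y\mathbb E_ye^{|Z_j|/4}<\infty$. Taylor's formula therefore gives $\theta>0$ such that $\mathbb E_ye^{\theta Z_j}<1$ on that neighborhood.

On $\{y_i\ne0\}$, let $W(y)=\sum_{j>i}|y_j/y_i|^\theta$. For some $w_0>0$, the set $\{W\le w_0\}$ lies in the neighborhood above. Hence $\min\{W,w_0\}$ does not increase in conditional mean over $M$ updates, and it decreases strictly where $0<W\le w_0$. Stationarity forces $\pi(0<W\le w_0)=0$.

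The support of $\pi$ is invariant under the update with $\xi=\xi_+$. By (6), it contains a state with $y_i\ne0$ and $F<\xi_+r_i$. Under repeated such updates, (5) preserves the strict inequality, so mode $i$ never vanishes. Lemma B.1 then shows that the support meets the relatively open set $\{W<w_0\}$. Therefore $\pi(W=0)>0$, and ergodicity gives $\pi(W=0)=1$. □

**Theorem D.4** (Gain of independent jitter)**.** *There are $\rho_0$ and $C$, depending only on the law of $\xi$, with the following property. On every open quadratic with $\rho\ge\rho_0$, from every initialization with $y_{1,0}\ne0$, almost surely*

$$\limsup_{T\to\infty}\Big|G_T-\tfrac12\mathbb E\log(2\rho\xi)\Big|\le C\rho^{-1/2}\log\rho,$$

*and every mode $j\ge2$ decays exponentially.*

*Proof.* Let $\mu_T$ be the empirical measure of the first $T$ states. The variables $h_k$ and $\log|1-r_jh_k|$ have bounded conditional variances. The martingale strong law gives, for each initially nonzero mode $j$,

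$$G_T=\frac12\int\frac{d\mu_T}F+o(1),\qquad \frac1T\log|y_{j,T}|=\int\psi(r_j/F)\,d\mu_T+o(1).\tag{9}$$

Since $y_{1,T}$ is bounded, every limit $\mu$ of the $\mu_T$ is a stationary law with $\int\psi(1/F)\,d\mu\le0$.

Consider this integral for an ergodic law. At zero, or when the leading mode has $r_i<r_*$, we have $F\le\xi_-/3$, so the integral is positive. When $r_i\ge r_*$, the law is $i$-pure by Lemma D.3. Lemma D.2, applied after rescaling with $r=1/r_i$, shows that the integral is positive for $i>1$ and zero for $i=1$.

By ergodic decomposition, every limit $\mu$ is carried by nonzero $1$-pure states. Lemma D.1 and (9) now give the gain. For $j\ge2$, Lemma D.2 makes $\int\psi(r_j/F)\,d\mu$ negative on the compact set of limits. The second identity in (9) gives exponential decay. □

## E Proof for the optimal gain

We first correct the ripple so that its steps are exactly $\bar h_k$ at finite $\rho$. One free scale parameter then makes the orbit attracting.

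**Theorem E.1** (A tuned ripple)**.** *Fix $\delta\in(0,\frac12]$. For all sufficiently large $\rho$, there are an $N$-periodic schedule in $[1-\delta,1+\delta]$, a $1$-pure state $y_*$, and $\tau>0$, all depending only on $\rho$ and $\delta$, with the following property. On every open quadratic with this $\rho$, every run started within $\tau$ of $\pm y_*$ has $G_T\ge0.4\,\delta^{1/4}\sqrt\rho$ whenever $N$ divides $T$.*

*Proof.* All asymptotics are as $\rho\to\infty$ with $\delta$ fixed. Let $N$ be the largest odd integer with $N^2\le0.4\sqrt\delta\,\rho$. For $s>0$, define

$$\xi_k=\bar\xi_k\sqrt{s^2+\varepsilon^2/\bar X_k^2}.$$

Then $X_k=s\bar X_k$ solves (2) exactly, with steps $\bar h_k$. The one-step derivative along this orbit is

$$-1+\frac{\bar h_k\varepsilon^2}{s^2\bar X_k^2+\varepsilon^2}.$$

It vanishes when $s^2=\varepsilon^2\bar X_{k+1}/\bar X_k^3$.

Choose $k$ such that $k\omega+\pi/2$ is within $\pi/N$ of $2\varepsilon^{1/3}$ modulo $2\pi$. Since $1/N=O(\varepsilon^{1/2})$, we have $\bar X_k\sim\varepsilon^{2/3}$ and $\bar X_{k+1}=\bar\xi_k-\bar X_k\to1$. The value of $s$ that makes this derivative vanish therefore tends to one. Fix this $s$. By (7), $\varepsilon^2/\bar X_j^2\le\delta$ for all $j$. The schedule thus lies in $[1-o(1),\sqrt{1+\delta}+o(1)]\subset[1-\delta,1+\delta]$.

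The $N$-step map has derivative zero at its fixed point $s/2$. It maps a small closed interval around $s/2$ into its interior, and the steps from this interval are damping by Lemma C.2. Apply Lemma B.2 and take $y_*=(s/2)e_1$. If the interval and $\gamma$ are small enough, every period has gain at least $\Gamma_N-1$. Finally,

$$\frac{\Gamma_N}{\delta^{1/4}\sqrt\rho}\longrightarrow\frac34\tanh\Big(\frac43\Big)\sqrt{0.4}>0.41.\qquad\square$$

The prepared state is reachable within the same amplitude budget. By Lemma B.1, a constant warm-up that preserves the top mode approaches the amplitude $(\frac14-\varepsilon^2)^{1/2}$. One update with a suitable $\xi=1+o(1)$ sends this amplitude to $s/2$.

**Theorem E.2** (No bounded schedule has a better order)**.** *Fix $\rho,\xi_+,\tau>0$ and a $1$-pure state $y_*$. For every $T\ge1$, there are an open quadratic on $\mathbb R^{T+3}$ with this $\rho$ and an initial state within $\tau$ of $y_*$ such that every schedule in $(0,\xi_+]$ satisfies*

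$$G_T\le\frac2{\log5}\sqrt{\xi_+\rho}+C\,\frac{\log(T+1)}T.$$

*Here $C$ does not depend on $T$. The schedule may depend on the problem and on the iterates.*

*Proof.* Besides $r_1=1$, take as eigenvalues the $T+1$ zeros of $\mathcal T_{T+1}(1-2r)$. Initialize each of these modes at $\tau/\sqrt{T+1}$, and let $P(r)=\prod_{k<T}(1-rh_k)$. By (5),

$$\|y_T\|\le F_+:=\max\big\{\xi_+,(\varepsilon^2+\|y_*\|^2+\tau^2)^{1/2}\big\}.$$

So the mean of $P^2$ over the $T+1$ zeros is at most $(F_+/\tau)^2$.

Expand $P(r)=\sum_{m=0}^Tc_m\mathcal T_m(1-2r)$. By discrete orthogonality, that mean equals $c_0^2+\frac12\sum_{m\ge1}c_m^2$. For $u>0$, we have $1+2u\le\cosh(2\sqrt u)$, and hence $\mathcal T_m(1+2u)\le e^{2T\sqrt u}$. Cauchy–Schwarz gives

$$\sum_{k<T}\log(1+uh_k)=\log P(-u)\le2T\sqrt u+\log\frac{\sqrt{2(T+1)}\,F_+}\tau.$$

Since $F\ge\varepsilon$, every step is at most $\Lambda=\xi_+\rho$. Take $u=4/\Lambda$. By concavity, $\log(1+uh_k)\ge(h_k/\Lambda)\log5$. Substituting this bound and multiplying by $\Lambda/(2T\log5)$ proves the theorem. □
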